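\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\qedb}{\hfill$\blacksquare$}

\begin{document}
\title{\LARGE \bf Observability Robustness of Cartesian Product Networks:\\ an Extremal Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observability robustness of a linear system is the least number of sensor failures that can make it unobservable. This paper asks how much of it a Cartesian product network inherits from its factors. Suppose that each of $d$ factors has robustness at least $m\ge2$ and an output matrix of full column rank, as when every state is measured. It is proven that the product has robustness at least $W(m)^d$, where $W(m)\sim\ln m$ is the Lambert function, whatever the sizes, topologies and weights of the factors. The base is asymptotically optimal. When $m$ is sufficiently large in terms of $d$, the worst case is found exactly: it is $m$ for two factors, $6m-16$ for three, and $d!\,(m-d+1)$ for $d\ge4$. The structured counterpart is solved for Cartesian powers of any network with a self-loop at every state and dedicated sensors. If the factor has structural robustness $m\ge1$, then for almost all weights its $d$th power has robustness $\prod_{k<d}(m-(k\bmod m))$, unless some unmeasured state reaches fewer than $d$ sensors, in which case the power is unobservable.
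\end{abstract}
\begin{IEEEkeywords}
Observability robustness, Cartesian product, structured system, sparse eigenvector, secure estimation
\end{IEEEkeywords}

\section{INTRODUCTION}
The sensors of a networked control system may fail or be taken over by an attacker. The state of a linear time invariant (LTI) system can be recovered in spite of $s$ corrupted sensors exactly when no removal of $2s$ sensors makes it unobservable \cite{fawzi,shoukry}. The least number of removals that does so, called the \emph{robustness} below, is therefore a basic measure of security. Zhang, Xia and Liu \cite{zxl} named its computation the minimal sensor removal observability problem (minSRO). They proved it NP-hard for numerical and for structured systems (see also \cite{mao}), and solved it in polynomial time for bounded geometric multiplicities and bounded matching deficiencies, respectively.

One source of repeated eigenvalues mentioned in \cite{zxl} is the Cartesian product, which builds grids, tori and layered networks out of small factors. With many factors the multiplicities can be exponentially large, and a guarantee in terms of the factors becomes more useful than an algorithm. We are thus led to the following question: \emph{if each of $d$ networks has robustness $m$, how robust must their Cartesian product be?} When the product has simple eigenvalues, the answer is $m^d$. Otherwise, products of eigenvectors can cancel each other at most of the sensors, and it is not evident that the robustness must grow with $d$ at all.

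Observability of Cartesian products is studied in \cite{chapman}, that of grids in \cite{grid}, and structural observability of products in \cite{doost}. The loss of observability caused by symmetry is discussed in \cite{dellnitz}. These works ask which sensor sets suffice, rather than how many failures can be survived. Closer to our question is the problem of the minimum support of a graph eigenfunction. For products of equal complete graphs it was solved by Krotov, Valyuzhenich and Vorob'ev, and the minimum is attained by tensor products of small blocks; see the survey \cite{survey}. Recent support bounds for harmonic functions on $\mathbb Z^d$ and for a lattice simplex are given in \cite{wang} and \cite{li}. All of these bounds use the particular form of the operator. We know of no earlier sharp bound in which only the robustness of the factors is given.

The contributions of this paper are as follows. 1) For factors whose output matrices have full column rank, we prove that the guaranteed growth rate per factor is $\ln m+O(\ln\ln m)$. 2) For the same class, we determine the worst case exactly when $d$ is fixed and $m$ is large. It is linear in $m$. It is attained by the determinant for $d\ge4$, and by $2\times2$ matrix multiplication for $d=3$. 3) For powers of a structured network with self-loops at all states and dedicated sensors, we give the generic robustness in closed form. For $m\ge2$ it is exponentially smaller than the value $m^d$ that the structured minSRO assigns to the product graph.

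Several ingredients come from elsewhere. The depth in Section IV is modeled on Littlestone's dimension \cite{littlestone} and its multiway version \cite{moran}. Comparing the support of a tensor with those of its translates is also the idea of \cite{li}. The induction in Section VI follows the fiber counting of \cite{meshulam}, and its conclusion is akin to the theorem that polytabloids have minimum weight in Specht modules \cite{liebler}. That section also uses a special case of Schrijver's supermodular coloring theorem \cite{schrijver}, which we reprove for completeness.

Section II states the two problems, and Section III collects preliminaries. Sections IV and V give the general bounds and the exact values for numerical systems. Section VI treats structured systems, Section VII contains examples, and Section VIII concludes.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$, and $e_a$ for a standard basis vector. The number of nonzero entries of a vector or tensor $z$ is $\|z\|_0$. For a subspace $U$, $\supp U$ is the set of coordinates that do not vanish identically on $U$. Eigenvectors and subspaces are complex. The submatrix of $P$ with rows $Y$ and columns $I$ is $P_{Y,I}$. The number $W(m)>0$ is defined by $W(m)e^{W(m)}=m$.

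\section{Problem Formulations}
Consider the real LTI system $\dot x=Ax$, $y=Cx$, in which each row of $C$ is a sensor. Its robustness $\rho(A,C)$ is the least number of rows whose deletion from $C$ leaves an unobservable pair. It is zero if $(A,C)$ is already unobservable.

The Cartesian product of the systems $(A_i,C_i)$, $i\in[d]$, is
\[
{\bf A}=\sum_{i=1}^d I\otimes\cdots\otimes A_i\otimes\cdots\otimes I,\qquad
{\bf C}=\bigotimes_{i=1}^d C_i .
\]
Each row of $\bf C$ can fail individually. If all factors equal $(A,C)$, the product is the $d$th \emph{power} $(A^{\oplus d},C^{\otimes d})$.

{\bf Problem 1:} For integers $m\ge2$ and $d\ge1$, determine
\[
\begin{array}{l}
R(m,d)=\min\ \rho({\bf A},{\bf C})\\
\text{s.t. } \rho(A_i,C_i)\ge m,\ C_i \text{ has full column rank},\ i\in[d],
\end{array}
\]
where the factors may have any dimensions.

The rank condition cannot be dropped. If $C$ has $n$ columns and smaller rank, then the $n$th power is unobservable by Lemma \ref{wedge} below, however robust the factor is.

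In the structured counterpart, some states may be unmeasured. Let $\bar A\in\{0,*\}^{n\times n}$. A \emph{realization} of $\bar A$ assigns real numbers to its free entries $*$.

{\bf Problem 2:} Given $\bar A$, $C$ and $d$, determine $\rho(A^{\oplus d},C^{\otimes d})$ for almost all realizations $A$ of $\bar A$.

Here every weight of the factor recurs throughout the power. In the structured minSRO of \cite{zxl}, by contrast, all free entries vary independently.

\section{Preliminaries}
The first lemma restates the PBH test \cite{kailath}.

\begin{lemma}\label{pbh}
$\rho(A,C)$ is the minimum of $\|Cx\|_0$ over the eigenvectors $x$ of $A$.
\end{lemma}

A tensor product of eigenvectors of the factors is an eigenvector of $\bf A$. Hence $\rho$ is submultiplicative under Cartesian products, and
\begin{equation}\label{submult}
R(m,d+d')\le R(m,d)\,R(m,d').
\end{equation}
Further eigenvectors come from the wedge product $v_1\wedge\dots\wedge v_b=\sum_\sigma {\rm sgn}(\sigma)\,v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(b)}$.

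\begin{lemma}\label{wedge}
If $v_1,\dots,v_b$ is a basis of an $A$-invariant subspace $E$, then $v_1\wedge\dots\wedge v_b$ is an eigenvector of $A^{\oplus b}$ with output $Cv_1\wedge\dots\wedge Cv_b$.
\end{lemma}

{\bf Proof:} The alternating tensors in $E^{\otimes b}$ form a line, which $A^{\oplus b}$ preserves. \qedb

\begin{lemma}\label{identity}
$R(m,d)$ does not change if every $C_i$ is required to be an identity matrix.
\end{lemma}

{\bf Proof:} Complete the columns of $C_i$ to a basis by real vectors $w_k$ without zero entries. Define $A_i'$ by $A_i'C_i=C_iA_i$ and $A_i'w_k=\nu_kw_k$, where the $\nu_k$ are distinct reals outside the spectrum of $A_i$. Then $\rho(A_i',I)=\rho(A_i,C_i)$. If $f$ is an eigenvector of $\bf A$, then ${\bf C}f$ is an eigenvector of the new product. \qedb

For the lower bounds in Sections IV and V, we therefore assume $C_i=I$ and $\rho(A_i,I)\ge m$, and fix $f\ne0$ with ${\bf A}f=\lambda f$. A statement holds for \emph{generic} $t$ if it holds for all real $t$ outside a countable set.

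\begin{lemma}\label{spread}
Let $U\neq0$ be a subspace of the $i$th state space. For generic $t$, the set $\supp(e^{tA_i}U)$ does not depend on $t$ and has at least $m$ elements.
\end{lemma}

{\bf Proof:} The span $E$ of all translates $e^{tA_i}U$ is invariant. It contains an eigenvector, so $|\supp E|\ge m$. By analyticity, each coordinate in $\supp E$ vanishes on $e^{tA_i}U$ for at most countably many $t$. \qedb

We regard $f$ as a tensor with \emph{modes} $1,\dots,d$. A \emph{contraction} of a tensor $z$ is obtained by applying a row vector in each of some (possibly no) modes and multiplying by a scalar. Its \emph{order} is the number of remaining modes. The \emph{slice} $z_{i:a}$ is obtained by applying $e_a^\intercal$ in mode $i$. The \emph{mode space} $U_i(z)$ is the span of the vectors obtained by contracting all modes other than $i$.

The nonzero slices in mode $i$ are indexed by $\supp U_i(z)$, and they span a space of dimension $\dim U_i(z)$. Contracting other modes can only shrink $U_i(z)$.

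Let $z(t)$ result from applying $e^{tA_i}$ in every mode $i$ of $z$. Then $U_i(z(t))=e^{tA_i}U_i(z)$ and $f(t)=e^{\lambda t}f$. In particular, $U_i(f)$ is invariant, and $S_i\doteq\supp U_i(f)$ has at least $m$ elements. The identity $f(t)=e^{\lambda t}f$ also gives the following.

\begin{lemma}\label{flow}
If $z$ is the contraction of $f$ by row vectors $\xi_j$, then $z(t)$ is $e^{\lambda t}$ times the contraction of $f$ by the row vectors $\xi_je^{-tA_j}$.
\end{lemma}

\section{General Bounds for Problem 1}
In this section we show that the robustness of a product always grows exponentially with $d$, and that the guaranteed base is logarithmic in $m$.

\begin{theorem}\label{thm1}
For all $m\ge2$ and $d\ge1$,
\begin{equation}\label{bounds}
\min\prod_{l=1}^h m\,(b_l-1)!\ \le\ R(m,d)\ \le\ \min\prod_{l=1}^h m\,b_l!,
\end{equation}
where both minima range over all $h\ge1$ and all positive integers with $b_1+\dots+b_h=d$. Consequently $R(m,d)\ge W(m)^d$, and, as $m\to\infty$,
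\[
\lim_{d\to\infty}R(m,d)^{1/d}=\ln m+O(\ln\ln m).
\]
\end{theorem}

The proof weighs two sources of nonzero entries against each other. If $f$ can be split $m$ ways many times in succession, its support is large. If it cannot, all its contractions of high order have a mode space of large dimension.

\begin{definition}
The \emph{depth} of a tensor is defined by induction on the order. Put $\delta(0)=-1$. For $z\ne0$, $\delta(z)$ is the largest $k\ge1$ such that some mode of $z$ has at least $m$ slices of depth at least $k-1$, and $\delta(z)=0$ if there is no such $k$. A mode is \emph{wide} if it has at least $m$ nonzero slices.
\end{definition}

Two properties follow from the definition.
\begin{itemize}
\item[(D1)] If $z'$ is a contraction of $z$, then $\delta(z')\le\delta(z)$. Indeed, $z'_{i:a}$ is a contraction of $z_{i:a}$, so induction on the order applies.
\item[(D2)] In every wide mode of $z$, some nonzero slice has depth less than $\delta(z)$. Otherwise $m$ slices would have depth at least $\delta(z)$, giving $\delta(z)\ge\delta(z)+1$.
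\end{itemize}
Put $h=\delta(f)$. All modes of $f$ are wide, so $1\le h\le d$.

\begin{lemma}\label{dimension}
Let $z$ be a nonzero contraction of $f$ of order $k\ge1$. Then $\dim U_i(z)\ge\lceil k/h\rceil$ for some mode $i$, and for every mode if $h=1$. Moreover, $\|z\|_0\ge\prod_{j=1}^k\lceil j/h\rceil$.
\end{lemma}

{\bf Proof:} We prove the dimension bound by induction on $k$. It is trivial for $k\le h$, so let $k>h$. Replace $z$ by $z(t)$ for a generic $t$. This leaves the dimensions unchanged. By Lemmas \ref{spread} and \ref{flow}, all modes are now wide and $z$ is still a contraction of $f$. Thus $\delta(z)\le h$ by (D1).

As long as the current tensor has a wide mode, use (D2) to pass to a nonzero slice of smaller depth. After at least one and at most $h$ steps, we reach a tensor $z'\ne0$ of order at least $k-h$ with no wide mode. Every mode $i$ of $z'$ was wide in $z$, so the inclusion $U_i(z')\subseteq U_i(z)$ is strict. By induction, some $U_i(z')$ has dimension at least $\lceil k/h\rceil-1$, and the bound follows. If $h=1$, there is only one step, and it may be taken in any mode. Hence the bound holds for any prescribed mode.

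Finally, some mode of $z$ has at least $\lceil k/h\rceil$ nonzero slices. The bound on $\|z\|_0$ follows by induction. \qedb

{\bf Proof of Theorem \ref{thm1}:}
Step 1) \emph{Lower bound.} Apply the definition of depth $h$ times. This produces $m^h$ nonzero iterated slices of $f$, each of order $d-h$, on disjoint sets of entries. By Lemma \ref{dimension},
\begin{equation}\label{count}
\|f\|_0\ge m^h\prod_{j=1}^{d-h}\lceil j/h\rceil=\prod_{l=1}^hm\,(b_l-1)!,
\end{equation}
where $b_l$ is the number of $j\in[d]$ congruent to $l$ modulo $h$.

Step 2) \emph{Upper bound.} Take a directed $m$-cycle and a directed path $u_{d-1}\to\dots\to u_1$, and add arcs from $u_1$ to all vertices of the cycle. Let $A_{ba}=1$ for each arc $a\to b$, with all other entries zero. Let $v$ be the indicator vector of the cycle. An eigenvector with nonzero eigenvalue is a Fourier mode of the cycle, and one with eigenvalue zero is a multiple of $e_{u_1}-v$. Hence $\rho(A,I)=m$.

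For $b\le d$, the vectors $v,e_{u_1},\dots,e_{u_{b-1}}$ span an invariant subspace and have disjoint supports. Their wedge product has $m\,b!$ nonzero entries. Lemma \ref{wedge} and submultiplicativity give the upper bound.

Step 3) \emph{Growth rate.} Put $w=W(m)$. From $w^{b-1}/(b-1)!\le e^w$ we get $w^b\le m\,(b-1)!$, so $R(m,d)\ge w^d$. Also $w\ge\ln m-\ln\ln m$ for $m\ge3$. By (\ref{submult}) and Fekete's lemma, the limit exists and equals $\inf_dR(m,d)^{1/d}$. With $b=\lceil\ln m\rceil$ and $b!\le eb\,(b/e)^b$, it is at most $(m\,b!)^{1/b}\le b\,(eb)^{1/b}=b+O(\ln b)$. \qedb

The criterion of \cite{fawzi,shoukry} turns Theorem \ref{thm1} into a security guarantee that involves the factors only.

\begin{corollary}
Under the constraints of Problem 1, the state of the product can be uniquely reconstructed under any $s<W(m)^d/2$ sensor attacks.
\end{corollary}

By duality, Theorem \ref{thm1} also holds for controllability under actuator failures, with input matrices of full row rank.

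\section{Exact Values for Problem 1}
For fixed $d$ and large $m$, Theorem \ref{thm1} places $R(m,d)$ between $(d-1)!\,m$ and $d!\,m$. We now close this gap.

\begin{theorem}\label{thm2}
$R(m,2)=m$ for all $m\ge2$. For every $d\ge3$ there is $m_0(d)$ such that, for all $m\ge m_0(d)$,
\[
R(m,d)=\begin{cases}6m-16,& d=3,\\ d!\,(m-d+1),& d\ge4.\end{cases}
\]
\end{theorem}

We begin with the constructions.

\begin{lemma}\label{examples}
$R(m,2)\le m$. If $m\ge d$, then $R(m,d)\le d!\,(m-d+1)$. If $m\ge4$, then $R(m,3)\le6m-16$.
\end{lemma}

{\bf Proof:} Every factor below has $m$ sensors, each measuring one state, and its eigenvectors have no zero entries. Its robustness is therefore $m$.

For the first bound, let $A_1$ be the $m\times m$ cyclic shift, $A_2=-A_1^\intercal$ and $C_1=C_2=I$. Then $\sum_ae_a\otimes e_a$ lies in the kernel of $\bf A$.

For the second, let all factors be the $d\times d$ cyclic shift. Measure one state $m-d+1$ times and the others once. The output of $e_1\wedge\dots\wedge e_d$ has $d!\,(m-d+1)$ nonzero entries.

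For the third, index four states by $ab\in\{0,1\}^2$. Let $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $(\alpha_1,\dots,\alpha_4)=(1,2,3,1)$, and $A_i=\alpha_iX\otimes I-\alpha_{i+1}I\otimes X$. Each $A_i$ has simple eigenvalues, and eigenvectors with entries $\pm1$. Measure state $01$ with $m-3$ sensors and the other states once. The matrix multiplication tensor $\sum_{a,b,c}e_{ab}\otimes e_{bc}\otimes e_{ca}$ lies in the kernel of $\bf A$, because the two terms containing each coefficient cancel. Six of its eight summands contain state $01$ exactly once, and two do not contain it. Its output thus has $6(m-3)+2$ nonzero entries. \qedb

{\bf Proof of Theorem \ref{thm2}:} The case $d=2$ follows from (\ref{bounds}) and Lemma \ref{examples}. Fix $d\ge3$ and let $m$ be large. It remains to bound $\|f\|_0$ from below, and we may assume $\|f\|_0\le d!\,m$. Below, $o(m)$ stands for a quantity that is $O(m^{3/4})$ with a constant depending only on $d$.

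By (\ref{count}), $h=1$. Lemma \ref{dimension} then says that a nonzero contraction $z$ of order $k$ satisfies
\begin{equation}\label{h1}
\dim U_i(z)\ge k\ \text{ in every mode},\qquad \|z\|_0\ge k!.
\end{equation}
Call $a\in S_j$ \emph{thin} if $\|f_{j:a}\|_0=(d-1)!$. In that case, (\ref{h1}) shows that $f_{j:a}$ has at most $d-1$ nonzero slices in each mode. By (\ref{h1}) again, each of its mode spaces is a coordinate subspace of dimension $d-1$.

Step 1) \emph{Each $S_j$ has $m+o(m)$ elements, and all but $o(m)$ of them are thin.} Put $T=m^{1/4}$, and call $a\in S_j$ \emph{rare} if $\|f_{j:a}\|_0\le T$. At most $d!\,m/T=o(m)$ elements of $S_j$ are not rare. We first show that few nonzero entries of $f$ have two rare indices.

Let $D$ be the set of pairs $(a,b)$ of rare indices of modes $1$ and $2$ with $f_{1:a,2:b}\ne0$. Fix a generic $t$, and let $z^c$ be the contraction of $f$ by $e_c^\intercal e^{tA_3}$ in mode $3$. Let $D_c\subseteq D$ consist of the pairs with $z^c_{1:a,2:b}\ne0$. By Lemma \ref{spread}, applied to $U_3(f_{1:a,2:b})$, each pair of $D$ lies in at least $m$ of the sets $D_c$. By Lemma \ref{flow}, $z^c$ is a multiple of $f_{3:c}(-t)$, so
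\[
r_c\doteq\dim U_1(z^c)\le\|f_{3:c}\|_0 .
\]
The slices $z^c_{1:a}$ with $a$ rare are spanned by at most $r_c$ of them, and each involves at most $T$ indices of mode $2$. Hence at most $Tr_c$ indices $b$ occur in $D_c$. Each of these is rare, so it occurs in at most $T$ pairs. Therefore
\[
m|D|\le\sum_c|D_c|\le T^2\sum_c\|f_{3:c}\|_0\le T^2d!\,m .
\]
Thus at most $T|D|\le d!\,T^3=o(m)$ nonzero entries have rare indices in both modes $1$ and $2$. The same holds for any two modes.

Let mode $j$ have $p_j$ rare indices, of which $p_j'$ are not thin. Summing the sizes of all rare slices gives
\[
\sum_{j=1}^d\big((d-1)!\,p_j+p_j'\big)\le\|f\|_0+o(m)\le d!\,m+o(m).
\]
Since $p_j\ge m-o(m)$ for every $j$, the claim follows.

Step 2) \emph{Almost all slices in a given mode have the same mode spaces.} Fix modes $i\ne k$ and a thin $a\in S_k$. Put $z=f_{k:a}$ and $U=U_i(z)$. For generic $t$, let $H(t)$ be the span of those vectors of $e^{tA_i}U$ that have at most $d-1$ nonzero entries. Its support has at most $(d-1)^2<m$ elements. By Lemma \ref{spread}, it is a proper subspace of $e^{tA_i}U$, so $\dim H(t)\le d-2$.

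Let $j\notin\{i,k\}$. By Lemma \ref{spread} and Step 1), all but $o(m)$ indices $b\in S_j$ are thin and satisfy $z(t)_{j:b}\ne0$ for generic $t$. For such $b$, the tensor $z(t)_{j:b}$ is a contraction of both $z(t)$ and $f_{j:b}$. Its mode-$i$ space has dimension at least $d-2$ by (\ref{h1}). It lies in $e^{tA_i}U$ and in the coordinate subspace $U_i(f_{j:b})$, hence in $H(t)$, and so it equals $H(t)$. Thus $H(t)$ is a hyperplane of $U_i(f_{j:b})$.

If $H(t)$ were a constant space $H$, then $e^{-tA_i}H\subseteq U$ for generic $t$. Since $H\ne0$ and $|\supp U|<m$, this contradicts Lemma \ref{spread}. Hence the spaces $H(t)$ span $U_i(f_{j:b})$. Their span depends on neither $j$ nor $b$.

Consequently, for $i\ne j$ there is a unique coordinate subspace $U_i^j$ of dimension $d-1$ that equals $U_i(f_{j:b})$ for all but $o(m)$ indices $b\in S_j$. Call $b\in S_j$ \emph{typical} if it is thin and this equality holds for all $i\neq j$. If $d\ge4$, then $U_i^j$ does not depend on $j$, because for any $j,j'$ we can choose $k\notin\{i,j,j'\}$. Taking $a$ typical, we also obtain, for distinct $i,j,k$,
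\begin{equation}\label{meet}
\dim\big(e^{tA_i}U_i^k\cap U_i^j\big)\ge d-2 .
\end{equation}
This is a closed condition on $t$, so it holds for every $t$.

Step 3) \emph{The mode spaces of $f$ are small.} Put $B_i=\bigcup_{j\ne i}\supp U_i^j$. For $d\ge4$ we have $|B_i|=d-1$. For $d=3$, (\ref{meet}) with $t=0$ gives $|B_i|\in\{2,3\}$. We claim that
\begin{equation}\label{small}
\dim U_i(f)\le|B_i|+1 .
\end{equation}

The row vectors $e_b^\intercal e^{tA_j}$, with $b$ typical and $t$ real, span the dual of $U_j(f)$. Indeed, if they all annihilate $x\in U_j(f)$, then every $e^{tA_j}x$ has $o(m)$ nonzero entries, so $x=0$ by Lemma \ref{spread}. By Lemma \ref{flow}, every slice of $f$ in mode $j$ is then a linear combination of tensors $f_{j:b}(-t)$ with $b$ typical. Hence, for each $j\ne i$, the translates $e^{tA_i}U_i^j$ span $U_i(f)$.

Suppose first that any two translates of $U_i^j$ meet in dimension at least $d-2$. The intersection of all translates is invariant and has fewer than $m$ coordinates in its support, so it is zero. Choose distinct translates $L_1,L_2$, put $M=L_1\cap L_2$, and choose a translate $L_3\not\supseteq M$. A translate not containing $M$ is spanned by its intersections with $L_1$ and $L_2$. A translate containing $M$ is spanned by $M$ and its intersection with $L_3$. So all translates lie in $L_1+L_2$, and $\dim U_i(f)\le d\le|B_i|+1$.

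By (\ref{meet}), the supposition can fail only if $d=3$ and $U_i^j\ne U_i^k$, so that $|B_i|=3$. Then two translates of $U_i^j$ intersect trivially. Every translate of the plane $U_i^k$ meets both of them by (\ref{meet}), and hence lies in their sum. Thus $\dim U_i(f)\le4$, which proves (\ref{small}).

Step 4) \emph{Counting.} The space $U_i(f)$ contains $e_a$ for all $a\in B_i$. By (\ref{small}), the slices $f_{i:a}$ with $a\in S_i\setminus B_i$ are therefore proportional. One of these indices is typical, so all of them are. Each of these slices has $(d-1)!$ nonzero entries, whose indices in every other mode $j$ lie in $B_j$. Entries obtained in this way from different modes $i$ are distinct. If $\kappa$ is the number of nonzero entries of $f$ in $B_1\times\dots\times B_d$, then
\[
\|f\|_0\ge(d-1)!\sum_{i=1}^d(m-|B_i|)+\kappa .
\]
This proves the theorem for $d\ge4$, and for $d=3$ if some $|B_i|=2$.

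In the remaining case, $d=3$ and all $|B_i|=3$, and we need $\kappa\ge2$. Let $a\in\supp U_1^2\setminus\supp U_1^3$. The matrix $f_{1:a}$ has no nonzero column outside $B_3$, and its rows outside $B_2$ are proportional. Its rank is at least two by (\ref{h1}), so it has a nonzero entry in $B_2\times B_3$. The index in $\supp U_1^3\setminus\supp U_1^2$ supplies a second entry in the same way. \qedb

\section{Solution to Problem 2 with Self-Loops}
The constructions above use special weights or repeated sensors. We now show that, with identical factors, a loss of robustness remains for all weights, and we compute its generic size.

\begin{assumption}\label{asp}
All diagonal entries of $\bar A$ are free. The sensors are dedicated and distinct: the rows of $C$ are the vectors $e_a^\intercal$, $a\in Z$, for a set $Z\subseteq[n]$.
\end{assumption}

The digraph of $\bar A$ has an arc $a\to b$ if $\bar A_{ba}=*$. Let $N(a)$ be the set of states in $Z$ that are reachable from $a$, including $a$ itself if $a\in Z$. Put $N(I)=\bigcup_{a\in I}N(a)$ and
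\[
m=\min_{a\in[n]}|N(a)|,\qquad q=\min_{a\notin Z}|N(a)|,
\]
with $q=\infty$ if $Z=[n]$. The matching deficiency is zero under Assumption \ref{asp}, so $m$ is the optimal value of the structured minSRO for the factor \cite[Sec.~VI]{zxl}. Define
\[
\varphi_m(d)=\prod_{k=0}^{d-1}\big(m-(k\bmod m)\big).
\]

\begin{theorem}\label{thm3}
Let Assumption \ref{asp} hold and $m\ge1$. For almost all realizations $A$ of $\bar A$ and every $d\ge1$,
\[
\rho(A^{\oplus d},C^{\otimes d})=\begin{cases}\varphi_m(d),&d\le q,\\0,&d>q.\end{cases}
\]
No realization gives a larger value.
\end{theorem}

Two lemmas are needed. Say that $I\subseteq[n]$ is \emph{matched} to $Y\subseteq[n]$ if there is a bijection $\sigma:I\to Y$ such that each $\sigma(a)$ is reachable from $a$. The paths need not be disjoint. The first lemma concerns minors of an eigenvector matrix; see \cite{emmrich} for a Galois-theoretic criterion for all such minors to be nonzero.

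\begin{lemma}\label{minors}
For each $d$, some realization has eigenvalues $\lambda_1,\dots,\lambda_n$ and an eigenbasis $P=[p_1,\dots,p_n]$ such that (a) the sum $\lambda_{a_1}+\dots+\lambda_{a_d}$ determines the multiset $\{a_1,\dots,a_d\}$, and (b) $\det P_{Y,I}\ne0$ whenever $I$ is matched to $Y$.
\end{lemma}

{\bf Proof:} Fix diagonal entries $\theta_1,\dots,\theta_n$ that are algebraically independent over $\mathbb Q$. For off-diagonal weights in a small ball around zero, (a) holds. The eigenvalue $\lambda_a$ near $\theta_a$ and its eigenvector, normalized by $P_{aa}=1$, are analytic on this ball. It suffices to show that each minor in (b) is not identically zero there.

Choose paths joining $I$ bijectively to $Y$ with least total length. Their union is acyclic. Otherwise we could delete one copy of each arc of a cycle and decompose the remaining integer flow, obtaining a shorter system of paths (with trivial paths on $I\cap Y$). Give the arcs of the union weight $\varepsilon$, and the other off-diagonal entries weight zero. Then $\lambda_a=\theta_a$ and
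\[
P_{va}=\sum_{\pi}\ \prod_{u\in\pi\setminus\{a\}}\frac{\varepsilon}{\theta_a-\theta_u},
\]
where $\pi$ runs over the paths from $a$ to $v$ in the union. The minor is a polynomial in $\varepsilon$. It is thus enough to show that at $\varepsilon=1$ it is a nonzero rational function of $\theta$.

We prove this for all matched pairs of the acyclic graph, by induction on $|I|$. Let $v$ be the last vertex of $I\cup Y$ in a topological order. If $v\in I$, then $\sigma(v)=v$, and the only nonzero entry of column $v$ is $P_{vv}=1$, so induction applies. If $v\notin I$, then $\theta_v$ occurs only in row $v$. The entries of this row are $Q_a/(\theta_a-\theta_v)$, with $Q_a$ free of $\theta_v$. Let $a=\sigma^{-1}(v)$. Then $Q_a\ne0$, since it is positive when $\theta_a$ exceeds all other variables. The residue of the minor at $\theta_v=\theta_a$ is $\pm Q_a\det P_{Y\setminus\{v\},I\setminus\{a\}}$, which is nonzero by induction. \qedb

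\begin{lemma}[a special case of \cite{schrijver}]\label{color}
Let $J\subseteq[n]$ satisfy $|N(I)|\ge\max\{m,|I|\}$ for all nonempty $I\subseteq J$. Then there is a coloring $\chi:J\to[m]$ with $|N(I)|-|I|\ge m-|\chi(I)|$ for all nonempty $I\subseteq J$.
\end{lemma}

{\bf Proof:} Color one element at a time. Let $I^\circ$ be the colored part of $I$, and put $F(I)=|\chi(I^\circ)|+|N(I)|-|I^\circ|$. This function is submodular. We maintain $F\ge m$ on nonempty sets, which holds at the start.

Let $a$ be uncolored. By submodularity, the sets $I\ni a$ with $F(I)=m$ are closed under union. If there are any, the largest one uses fewer than $m$ colors, since $|N(I)|\ge|I|>|I^\circ|$. Give $a$ a color missing from it, or any color if there is no such set. Then $F$ is unchanged on these sets and on sets avoiding $a$, and drops by at most one elsewhere. \qedb

{\bf Proof of Theorem \ref{thm3}:}
Step 1) \emph{Upper bound.} In every realization, the states reachable from $a$ span an invariant subspace. By triangularization, it contains invariant subspaces of all smaller dimensions. Their outputs are supported on $N(a)$.

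If $a\notin Z$ and $|N(a)|=q$, there is such a subspace of dimension $q+1$, and its wedge product has zero output. So all powers with $d>q$ are unobservable. If $|N(a)|=m$, there is such a subspace of each dimension $b\le m$. The output of its wedge product is alternating, and so has at most $m!/(m-b)!$ nonzero entries. Splitting the factors into blocks of size $m$ and a remainder gives the bound $\varphi_m(d)$.

Step 2) \emph{Reduction to $m$ colors.} Let $d\le q$, take the realization of Lemma \ref{minors}, and let $f$ be an eigenvector of $A^{\oplus d}$. By (a), $f$ is a linear combination of tensors $p_{a_1}\otimes\dots\otimes p_{a_d}$ that all have the same multiset of indices. Let $J$ be the underlying set, so that $|J|\le q$. A nonempty $I\subseteq J$ either lies in $Z$, and then $I\subseteq N(I)$, or satisfies $|N(I)|\ge q$. Hence Lemma \ref{color} supplies a coloring $\chi$ of $J$.

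We claim that every nonzero $x=\sum_{a\in I}\alpha_ap_a$ with $I\subseteq J$ satisfies
\begin{equation}\label{distance}
\|Cx\|_0\ge m-|\chi(I)|+1 .
\end{equation}
Let $Y$ be the set of states in $Z$ at which $x$ vanishes. The columns of $P_{Y,I}$ are dependent, so by (b) the set $I$ is not matched to any subset of $Y$. Hall's theorem gives a nonempty $I'\subseteq I$ with $|N(I')\cap Y|<|I'|$. Then $\|Cx\|_0\ge|N(I')|-|I'|+1\ge m-|\chi(I')|+1$, which implies (\ref{distance}).

Step 3) \emph{Induction on the factors.} For nonnegative integers $\mu=(\mu_1,\dots,\mu_m)$ with sum $k$, let ${\cal T}_\mu$ be the span of the tensors $p_{a_1}\otimes\dots\otimes p_{a_k}$, $a_j\in J$, in which each color $c$ occurs $\mu_c$ times. Put
\[
\ell_s=|\{c:\mu_c\ge s\}|,\qquad \Phi(\mu)=\prod_{s\ge1}\frac{m!}{(m-\ell_s)!}.
\]
We show that $\|C^{\otimes k}g\|_0\ge\Phi(\mu)$ for all nonzero $g\in{\cal T}_\mu$. This is trivial for $k=0$.

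For $k\ge1$, write $g=\sum_{a\in I}p_a\otimes g_a$ with $0\ne g_a\in{\cal T}_{\mu-e_{\chi(a)}}$. Choose $a\in I$ with $s=\mu_{\chi(a)}$ smallest, so that $|\chi(I)|\le\ell_s$. Take a position at which $C^{\otimes(k-1)}g_a$ is nonzero, and fix the last $k-1$ indices of $C^{\otimes k}g$ there. The resulting vector is $Cx$, where $x$ is a combination of the $p_b$, $b\in I$, with a nonzero coefficient at $p_a$. By (\ref{distance}) and induction,
\[
\|C^{\otimes k}g\|_0\ge(m-\ell_s+1)\,\Phi(\mu-e_{\chi(a)})=\Phi(\mu).
\]
The equality holds because lowering $\mu_{\chi(a)}$ by one lowers $\ell_s$ by one and changes no other $\ell_{s'}$.

The eigenvector $f$ lies in some ${\cal T}_\mu$ with $\sum_s\ell_s=d$ and all $\ell_s\le m$. Replacing two values $0<\ell\le\ell'<m$ by $\ell-1$ and $\ell'+1$ multiplies the product defining $\Phi$ by $(m-\ell')/(m-\ell+1)<1$. The product is therefore least when all nonzero values, except possibly one, equal $m$. It then equals $\varphi_m(d)$. So the chosen realization attains the upper bound.

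Step 4) \emph{Genericity.} Fix a set of fewer than $\varphi_m(d)$ sensors of the power. The realizations that become unobservable on its removal are the common zeros of the full-order minors of the observability matrix. These are polynomials in the weights, and by Step 3) they are not all identically zero. The union of their zero sets, over all $d\le q$ and all such sensor sets, has measure zero. \qedb

\begin{remark}
The numbers $m$ and $q$ are found by $n$ graph searches in the factor, although the power has $n^d$ states. In the pattern of the power, every state has a self-loop, and $(a_1,\dots,a_d)$ reaches the sensors $N(a_1)\times\dots\times N(a_d)$. The structured minSRO therefore returns $m^d$. When $m\mid d$ and $d\le q$, the true generic value is $(m!)^{d/m}$, and $(m!)^{1/m}\sim m/e$. Thus the agreement between numerical and structured values that \cite{zxl} observed on random networks does not extend to Cartesian powers.
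\end{remark}

\section{Examples}
\emph{Small robustness.} For $m\le4$, the lower bound in (\ref{bounds}) is exact for every $d$. Splitting a part $b\ge4$ into $2$ and $b-2$ does not increase it, so only parts $b\le3$ matter. Their costs $m$, $m$ and $2m$ are attained. For $b=3$, use (\ref{submult}) if $m=2$, and the second and third constructions of Lemma \ref{examples} if $m=3$ and $m=4$. In particular, $R(2,d)=2^{\lceil d/2\rceil}$. This is the known minimum support of an eigenfunction of the hypercube \cite{survey}, so the hypercube is a worst case among all products in Problem 1 with $m=2$.

\emph{Consensus networks.} The logarithmic rate also occurs for Laplacians of unweighted undirected graphs, with $C=I$. Take a wheel whose rim has prime length $p\ge5$, and attach a path with $b-2$ further vertices to its hub. An eigenvector that vanishes on the rim vanishes at the hub and then along the path, which is impossible. On the rim, an eigenvector has the form $j\mapsto\alpha+\beta\omega^j+\gamma\omega^{-j}$ for a primitive $p$th root of unity $\omega$, so it has at most two zeros there. The robustness is thus at least $p-2$. The vectors that are constant on the rim form an invariant subspace of dimension $b$, so the $b$th power has robustness at most $p\,b!$. With $b=\lceil\ln p\rceil$, the growth rate per factor is $(1+o(1))\ln p$.

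\emph{A structured network.} Let the factor be strongly connected, with ten states and self-loops at all of them. If every state is measured, the sixth power has $10^6$ sensors and generic robustness $151200$. For every realization in which the factor has robustness ten, Theorem \ref{thm1} guarantees at least $400$. If only five states of the factor are measured, the sixth power is unobservable for all weights, although its pattern has structural robustness $5^6$.

\section{Conclusions}
This paper has examined how observability robustness passes from factor networks to their Cartesian product. For factors with robustness $m$ and output matrices of full column rank, the worst-case growth rate per factor is asymptotic to $\ln m$, and the worst case is known exactly when $m\le4$ or when $m$ is large in terms of $d$. For powers of a structured network with self-loops at all states and dedicated sensors, two reachability numbers of the factor determine the generic robustness. The exact value of $R(m,d)$ in the remaining range is open, as is Problem 2 without self-loops or with general sensors.

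\end{document}
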